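# Minimax Policy Error Bounds for Planning with Factored Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored linear model reduces planning in a large Markov Decision Process to a "compressed" Bellman equation on a few reference states. We study the smallest policy error that any planner can guarantee from such a model and $N$ simulator calls per decision, when the model has error $\varepsilon$ at the optimal value function. For every compressed equation, the answer is governed by the metric entropy of its approximate solutions. If the number of actions is unrestricted and the left factor may have moderately large norm, no planner beats exhaustive search over these solutions, up to logarithmic factors in the exponent. In particular, contraction on the compressed space is a sharp threshold between needing no simulator calls and needing exponentially many. For two actions we give matching upper and lower bounds in terms of the budget. With stochastic factors, the minimax error is of order $\varepsilon/((1-\gamma)^2\log^2N)$. The single factor of $1/(1-\gamma)$ attainable with hard state aggregation is therefore out of reach for factored linear models, which answers a question of Ávila Pires and Szepesvári (2016).

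## 1 Introduction

Many model-based planning methods replace the transition kernel $\mathcal P$ by a product $\mathcal{QR}$. The right factor $\mathcal R$ reads a value function at a few reference states, and the left factor $\mathcal Q$ extrapolates from these readings. Yao et al. (2014) called such products factored linear models. Ávila Pires and Szepesvári (2016) bounded the loss of the policy that such a model produces. They showed that the model need only be accurate at a few value functions, and need only be a contraction on the compressed space.

Their discussion leaves two questions. The first is which assumptions are really needed. The second concerns the horizon $H=1/(1-\gamma)$. Policy error bounds usually carry a factor $H^2$, but for hard state aggregation Van Roy (2006) obtained $H$ by adapting $\mathcal R$ to the policy. Can a systematic choice of $\mathcal R$ always remove the extra factor?

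Neither question can be settled by analyzing one algorithm, since a planner could simulate the true process and repair its model. We therefore prove bounds that apply to all planners.

**Contributions.** We assume only that the model has error at most $\varepsilon$ at the optimal value function.

- We characterize the simulation cost of a given policy error, for every compressed model, by the covering numbers of its set of approximate solutions (Theorem 2).
- We deduce that the usual plug-in policy is minimax optimal when $\gamma\|\mathcal{RQ}\|<1$, unless the budget is exponential. At $\gamma\|\mathcal{RQ}\|=1$, planning becomes exponentially hard even for $\varepsilon=0$ (Corollary 6).
- For two actions, we determine the minimax error in terms of the budget and of the norms of $\mathcal Q$ and $\mathcal{RQ}$ (Theorem 8).
- We answer the second question in the negative. Even with a stochastic $\mathcal Q$, reaching error $O(\varepsilon H)$ takes exponentially many calls in the number of reference states (Proposition 7). With two actions it takes $2^{\Omega(\sqrt H)}$ calls (Corollary 9).

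Sections 2 and 3 introduce the setting, and Section 4 states the assumptions. Section 5 contains the results and their proofs, and Section 6 discusses related work and limitations. Technical lemmas are proved in the appendices.

## 2 Markov Decision Processes

**Markov Decision Processes.** An MDP has finitely many states, finitely many actions at each state, a transition kernel $\mathcal P$, a reward function $r$ and a discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$ and $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the supremum norm and its induced operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Operators.** For a function $V$ of states, $T_{\mathcal P}V=r+\gamma\mathcal PV$ is a function of state-action pairs. The operator $M$ maximizes over actions, and $G$ returns a maximizing policy. The optimal value function is the unique solution of $V^*=MT_{\mathcal P}V^*$. Let $\mathrm{gap}(x,a)=V^*(x)-(T_{\mathcal P}V^*)(x,a)\ge0$. For any policy $\pi$ started at $x$, including a history-dependent one, telescoping gives

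$$V^*(x)-V^\pi(x)=\sum_{t\ge0}\gamma^t\,\mathbb E[\mathrm{gap}(X_t,A_t)].\tag{1}$$

**Planning in MDPs.** A *problem* is an MDP together with a model. A *planner* knows the model and everything about the MDP except $\mathcal P$. Before each action it may call a simulator at most $N$ times. A call names any pair $(x,a)$ and returns a sample from $\mathcal P(\cdot\mid x,a)$. The planner may randomize, remember everything and compute without limit.

The planner's *policy error* is the maximum of (1) over start states. For a class $\mathfrak C$ of problems, $\mathcal E_N(\mathfrak C)$ is the infimum over planners of the worst policy error on $\mathfrak C$.

## 3 Factored Linear Models

Fix reference states $x_1,\dots,x_d$ and let $\mathcal RV=(V(x_1),\dots,V(x_d))$. The left factor assigns a row $\mathcal Q(x,a)\in\mathbb R^d$ to each pair, so $\|\mathcal Q\|$ is the largest $\ell_1$ norm of a row. We write $T_{\mathcal Q}u=r+\gamma\mathcal Qu$.

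The rows at the reference states form the matrix $\mathcal{RQ}$. Together with the actions and rewards at those states, they make up the *compressed model*. It determines the operator $S=\mathcal RMT_{\mathcal Q}$ on $\mathbb R^d$:

$$(Su)_i=\max_a\{r(x_i,a)+\gamma\langle\mathcal Q(x_i,a),u\rangle\}.$$

The *plug-in policy* is $GT_{\mathcal Q}u^*$, where $u^*=Su^*$. Our central object is the set of approximate solutions of this equation,

$$U_\varepsilon=\{u\in\mathbb R^d:\|u-Su\|\le\gamma\varepsilon\}.$$

**Example (stochastic factors).** In kernel-based reinforcement learning (Ormoneit and Sen, 2002), every row is a probability vector. The same holds for soft aggregation with representative states. In hard aggregation of state-action pairs, every row is a unit vector.

**Example (pseudo-MDPs).** Yao et al. (2014) allow signed rows and constrain only $\mathcal{RQ}$.

## 4 Assumptions

**Assumption 1 (norms).** $\|\mathcal Q\|\le B$ and $\|\mathcal{RQ}\|\le L$.

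**Assumption 2 (accuracy at the optimal value function).** $\|(\mathcal P-\mathcal{QR})V^*\|\le\varepsilon$.

We do not assume $\gamma L<1$. Assumption 2 measures the model at a single function, which does not depend on the planner. It is the counterpart of the approximation error in Van Roy's bound.

## 5 Results

### 5.1 A viability result

We first record what can be done without a simulator.

**Proposition 1.** *Under Assumptions 1 and 2, $\mathcal RV^*\in U_\varepsilon$. For every $u\in\mathbb R^d$,*

$$\|T_{\mathcal Q}u-T_{\mathcal P}V^*\|\le\varepsilon+B\|u-\mathcal RV^*\|,\tag{2}$$

*and the policy error of $GT_{\mathcal Q}u$ is at most $2H$ times the right-hand side. If $\gamma L<1$, then $u^*$ exists, is unique, and lies within $\gamma\varepsilon/(1-\gamma L)$ of every point of $U_\varepsilon$.*

*Proof.* We have $T_{\mathcal Q}u-T_{\mathcal P}V^*=\gamma\mathcal Q(u-\mathcal RV^*)+\gamma(\mathcal{QR}-\mathcal P)V^*$, which gives (2). Taking $u=\mathcal RV^*$ in this identity and applying $\mathcal RM$ gives $\|Su-u\|\le\gamma\varepsilon$. A greedy action has gap at most twice the right-hand side of (2), so (1) bounds the policy error. The last claim holds because $S$ is $\gamma L$-Lipschitz. ∎

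### 5.2 Previous results on the policy error

For $L=B=1$, Proposition 1 gives the familiar bound $O(\varepsilon H^2)$, which goes back to Tsitsiklis and Van Roy (1996). Shariff and Szepesvári (2020) obtain the same order with a simulator, using core states. Zanette et al. (2019) give upper bounds in terms of the size of the extrapolation weights. The bounds of Ávila Pires and Szepesvári (2016) have one explicit factor of $H$. They also involve the model error at functions produced by the planner, which Assumption 2 does not control.

Error $O(\varepsilon H)$ is attainable with hard aggregation (Van Roy, 2006; Dong et al., 2019). A single factor of $H$ is also attainable when the values of all policies are nearly linear (Weisz, György, Kozuno and Szepesvári, 2022).

Exponential lower bounds are known for particular linear features (Du et al., 2020; Weisz et al., 2021; Wang et al., 2021; Weisz, Szepesvári and György, 2022). They do not prescribe $L$, $B$ or the compressed model. Our setting has an additional obstacle: the unknown parameter is the vector of optimal values at known states, from which the planner can simulate.

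### 5.3 The minimax error of a given compressed model

Fix any compressed model with $\|\mathcal{RQ}\|\le L$, any $\varepsilon\ge0$, and any nonempty bounded set $U\subseteq U_\varepsilon$. When $U_\varepsilon$ is bounded, we may take $U=U_\varepsilon$. Let $\rho=\sup_{u\in U}\|u\|$. Fix $B\ge80(1+L)$ and a number $r_{\max}\ge2(B\rho+\varepsilon)$ that also bounds the rewards of the compressed model.

Let $\mathfrak C$ consist of all problems that have this compressed model and satisfy Assumptions 1 and 2, $\|r\|\le r_{\max}$ and $\mathcal RV^*\in U$. The last condition is automatic when $U=U_\varepsilon$. Let $n(\tau)$ be the least number of closed supremum-norm balls of radius $\tau$ that cover $U$.

**Theorem 2 (entropy characterization).** *Let $\tau>0$, $n=n(\tau)$ and $J=\lceil\log_2(2+\operatorname{diam}(U)/\tau)\rceil$.*

*(i) If $N\ge Cn\log(2n)\,H\,(1+r_{\max}/(B\tau))^3$, or if $n=1$, then*

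$$\mathcal E_N(\mathfrak C)\le3H(\varepsilon+B\tau).$$

*(ii) If $4H(N+1)\le n^{c/(J\log^2(2d))}$, then*

$$\mathcal E_N(\mathfrak C)\ge\tfrac1{30}H(\varepsilon+B\tau).$$

*The lower bound holds already for deterministic MDPs.*

The planner in (i) simply tries every center of a cover. Part (ii) says that its cost cannot be improved beyond logarithmic factors in the exponent, whatever the compressed model is. Contraction and Lyapunov conditions are thus sufficient conditions for what matters, which is that $U_\varepsilon$ has small entropy. An expansive model with a well-conditioned solution is just as useful.

The lower bound rests on three lemmas. Call $u^1,\dots,u^A\in\mathbb R^d$ *$\tau$-isolated* if their pairwise distances are at most $4\tau$ and there are vectors $\psi_a$ with $\|\psi_a\|_1\le1$ such that

$$\langle\psi_a,u^a-u^v\rangle\ge\tau/5,\qquad|\langle\psi_a,u^v-u^{v'}\rangle|\le\tau/32\qquad\text{for all }a\text{ and all }v,v'\ne a.\tag{3}$$

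A set $W\subseteq\mathbb R^d$ *shatters* coordinates $i_1,\dots,i_m$ *with margin $\alpha$* if there are levels $s_1,\dots,s_m$ with the following property. For each $\sigma\in\{\pm1\}^m$, some $u\in W$ satisfies $\sigma_l(u_{i_l}-s_l)\ge\alpha$ for all $l$.

**Lemma 3.** *(a) A set of diameter at most $4\tau$ that shatters $m\ge1$ coordinates with margin $\tau/4$ contains $\lceil e^{cm}/2\rceil$ points that are $\tau$-isolated.*

*(b) If $n(\tau)>1$, there are $\tau'\ge\tau$ and a set $W\subseteq U$ of diameter at most $4\tau'$ that shatters at least $c\log n(\tau)/(J\log^2(2d))$ coordinates with margin $\tau'/4$.*

**Lemma 4.** *Consider deterministic problems, indexed by a secret $w$ in a finite set $\mathcal W$, that differ only in their transitions. Suppose that problem $w$ agrees with a fixed deterministic kernel $\mathcal P_0$ outside a set $Z_w$ of pairs, and that the sets $Z_w$ are disjoint. Draw $w$ uniformly. Let $D_t$ be the event that a pair of $Z_w$ has been simulated or played by the end of step $t$. Then every planner satisfies*

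$$\sum_{t\ge0}\gamma^t\Pr(D_t)\le H^2(N+1)/|\mathcal W|.$$

These two lemmas are proved in the appendices. The third turns isolated solutions into MDPs.

**Lemma 5.** *If $U$ contains $A\ge2H(N+1)$ points that are $\tau$-isolated, then $\mathcal E_N(\mathfrak C)\ge H(\varepsilon+B\tau)/30$.*

*Proof.* The secret is $w\in[A]$, and we will arrange that $\mathcal RV^*=u^w$. For a function $f:[A]\to\mathbb R$ we build a *claim state* $x_f$ whose optimal value is $f(w)$. At this state the planner names a secret, and naming the true one is optimal.

Put $h_a(v)=B\langle\psi_a,u^v\rangle$. We include a claim state for each of the following functions.

1. For $a\in[A]$, the function $f_a$ that equals $h_a$ away from $a$, with $f_a(a)=\min_{v\ne a}h_a(v)$.
2. For $a\in[A]$, the constant function $g_a=h_a(a)+\varepsilon$.
3. For each reference state $x_i$ and each action $b$ there, the function
$$f_{i,b}(v)=\langle\mathcal Q(x_i,b),u^v\rangle+(u^v-Su^v)_i/\gamma.$$

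Write $\operatorname{osc}f=\max f-\min f$. By (3), $\operatorname{osc}f_a\le B\tau/32$. Since $S$ is $\gamma L$-Lipschitz and $\gamma\ge1/2$,

$$\operatorname{osc}f_{i,b}\le(2L+2)\cdot4\tau\le B\tau/10.$$

Action $b$ at $x_i$ leads to $x_{f_{i,b}}$. At a claim state $x_f$ the action set is $[A]$. Action $a$ has reward $f(a)-\gamma g_a$ and model row $B\psi_a$. It leads to $x_{g_a}$ if $a=w$, and to $x_{f_a}$ otherwise. The rewards and the model do not depend on $w$.

Define $V(x_i)=u_i^w$ and $V(x_f)=f(w)$. We verify that $V=V^*$. At a reference state,

$$\max_b\{r(x_i,b)+\gamma f_{i,b}(w)\}=(Su^w)_i+(u^w-Su^w)_i=V(x_i).$$

At $x_f$, action $w$ has value $f(w)$. For $a\ne w$, (3) gives

$$V(x_f)-(T_{\mathcal P}V)(x_f,a)=f(w)-f(a)+\gamma\big(\varepsilon+h_a(a)-h_a(w)\big)\ge\frac\varepsilon2+\frac{B\tau}{10}-\operatorname{osc}f\ge0.\tag{4}$$

So $V$ solves the Bellman optimality equation.

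Next we check that the problem lies in $\mathfrak C$. At $(x_i,b)$ the model error is $|(u^w-Su^w)_i|/\gamma\le\varepsilon$. At $(x_f,a)$ it is zero if $a\ne w$ and $\varepsilon$ if $a=w$. All rows have norm at most $B$. All the functions $f$ are bounded by $B\rho+\varepsilon$, so the rewards are bounded by $r_{\max}$.

Start the planner at $x_{f_1}$ and apply Lemma 4 with $Z_w=\{(x_f,w):x_f\text{ a claim state}\}$. Outside $D_t$, the state at step $t$ is some $x_{f_a}$ and the action is not $w$. By (4), its gap is at least

$$\varepsilon/2+B\tau(1/10-1/32)\ge(\varepsilon+B\tau)/15.$$

By (1), the policy error averaged over $w$ is at least

$$\frac{\varepsilon+B\tau}{15}\left(H-\frac{H^2(N+1)}A\right)\ge\frac{H(\varepsilon+B\tau)}{30}.\qquad∎$$

*Proof of Theorem 2.* For (ii), Lemma 3 and the condition on $N$ give at least $2H(N+1)$ points of $U$ that are $\tau'$-isolated, for some $\tau'\ge\tau$. Now apply Lemma 5.

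For (i), take the greedy policies of the $n$ centers of a cover. By Proposition 1, one of them has policy error at most $2H(\varepsilon+B\tau)$. This settles the case $n=1$.

Otherwise, let $\beta=1+r_{\max}/(B\tau)$. Estimate the value of each policy at the start state from $\lceil32\beta^2\log(2n)\rceil$ rollouts of length $\lceil H\log(4\beta)\rceil$, and then follow the empirically best policy. Truncation biases each estimate by at most $r_{\max}H/(4\beta)$. By Hoeffding's maximal inequality, the expected largest sampling error is also at most $r_{\max}H/(4\beta)$. The selection therefore loses at most $r_{\max}H/\beta\le HB\tau$ in expectation. ∎

**Corollary 6 (the contraction threshold).** *Let $B\ge80(1+L)$ and $4H(N+1)\le e^{cd}$. Consider all problems with $d$ reference states that satisfy Assumptions 1 and 2.*

*(a) If $\gamma L<1$, the plug-in policy has error at most*

$$2H\left(\varepsilon+\frac{\gamma B\varepsilon}{1-\gamma L}\right),$$

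*and no planner can guarantee less than $1/60$ of this.*

*(b) If $\gamma L\ge1$, then even with $\varepsilon=0$ and $\|r\|\le1$, no planner can guarantee error less than $H/60$.*

*Proof.* The upper bound is Proposition 1. For the lower bounds, give each $x_i$ one action, with zero reward and row $\min\{L,1/\gamma\}e_i$, where $e_i$ is the $i$th unit vector. Then $U_\varepsilon$ contains the cube $[-\tau,\tau]^d$. In (a) we take $\tau=\gamma\varepsilon/(1-\gamma L)$, and in (b) we take $\tau=1/(2B)$. The cube shatters all $d$ coordinates with margin $\tau$. Apply Lemmas 3(a) and 5. ∎

A variant of the construction works for stochastic factors.

**Proposition 7.** *For every $N$ and $\varepsilon>0$, there is a class of problems with stochastic $\mathcal Q$, model error at most $\varepsilon$ and $d\le C\log(2H(N+1))$ for which $\mathcal E_N\ge\varepsilon H^2/30$.*

*Proof.* Let $A=\lceil2H(N+1)\rceil$ and $m=\lceil1024\log(2A)\rceil$. By Hoeffding's inequality and a union bound, there are $\sigma^1,\dots,\sigma^A\in\{\pm1\}^m$ whose pairwise inner products are at most $m/16$ in absolute value.

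Index $d=2m$ reference states by $[m]\times\{\pm1\}$. Let $u^a$ equal $\gamma\varepsilon H$ at the indices $(l,\sigma^a_l)$ and zero elsewhere. Let $\psi_a$ be the uniform distribution on these indices. Then (3) holds with $\tau=2\gamma\varepsilon H\ge\varepsilon H$.

Use the construction of Lemma 5 with $B=1$. Replace the third family of claim states by a single claim state $x_g$, with $g\equiv\varepsilon H$. Give $x_i$ the action set $[A]$, each action having zero reward and row $e_i$. Every action at $x_i$ is a self-loop, except that action $w$ leads to $x_g$ when $u^w_i>0$.

Then $V^*(x_i)=u_i^w$, and the model error at $x_i$ is at most $\varepsilon H-\gamma\varepsilon H=\varepsilon$. The condition $B\ge80(1+L)$ was used only for the discarded claim states. The rest of the proof is unchanged, with the pairs $(x_i,w)$ added to $Z_w$. ∎

### 5.4 The minimax error with two actions

The preceding lower bounds use so many actions that the planner cannot try them all. With two actions it can look about $\log N$ steps ahead. We now show that this is the only benefit of simulation, up to constants.

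Let $1\le L\le B$ and $0<\varepsilon\le1$. Let $\mathfrak C_2$ consist of the problems with two actions, rewards in $[0,1]$ and at most $d$ reference states that satisfy Assumptions 1 and 2. Define

$$\kappa(k)=\max\{1-\gamma L,\;1-\gamma^kB,\;0\},\qquad F(k)=\min\left\{H,\;\frac Hk\cdot\frac{B\varepsilon}{\kappa(k)}\right\},$$

with $F(k)=H$ when $\kappa(k)=0$.

**Theorem 8 (two actions).** *Let $k\ge1$ be an integer.*

*(i) If $k\le H$ and $N\ge C^k(dH/\varepsilon)^C$, then $\mathcal E_N(\mathfrak C_2)\le19F(k)$.*

*(ii) If $k+1\le H/4$, $3H(N+1)\le2^k$ and $d\ge\exp(C\log^2(H/\varepsilon))$, then $\mathcal E_N(\mathfrak C_2)\ge F(3k+3)/4$.*

*The lower bound holds for deterministic MDPs. When $B=1$, it needs only $d\ge H^3$ and holds with stochastic $\mathcal Q$.*

The two terms of $\kappa$ correspond to the two ways of obtaining a contraction. One can use the compressed model, or one can simulate $k$ steps before consulting the model.

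**Corollary 9.** *Let $(dH/\varepsilon)^C\le N\le e^{cH}$. On the problems in $\mathfrak C_2$ with stochastic $\mathcal Q$, where $d\ge H^3$,*

$$\mathcal E_N=\Theta\!\left(\min\left\{H,\frac{\varepsilon H^2}{\log^2N}\right\}\right).$$

*If instead $B\ge4$ and $d\ge\exp(C\log^2(H/\varepsilon))$, then*

$$\mathcal E_N(\mathfrak C_2)=\Theta\!\left(\min\left\{H,\frac{HB\varepsilon}{(1-\gamma L)_+\log N}\right\}\right).$$

*Proof.* Apply each part of Theorem 8 with a suitable $k=\Theta(\log N)$. For $k\le H$, we have $\kappa(k)=1-\gamma^k=\Theta(k/H)$ when $L=B=1$. When $B\ge4$ we have $\gamma^kB\ge1$, so $\kappa(k)=(1-\gamma L)_+$. ∎

The upper bound uses the following estimator, which is analyzed in Appendix B.

**Lemma 10.** *In a two-action MDP with rewards in $[0,1]$, let $V$ be a known function with values in $[0,H]$. For $j\ge1$ and $\delta,\zeta\in(0,1]$, both entries of $T_{\mathcal P}(MT_{\mathcal P})^{j-1}V$ at a given state can be estimated within $\delta$, with probability at least $1-\zeta$, using $C^j(H/\delta)^7\log(2/\zeta)$ calls.*

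*Proof of Theorem 8(i).* If $F(k)=H$, there is nothing to prove. Otherwise $\kappa=\kappa(k)>\varepsilon/H$. Let $V_u$ be $MT_{\mathcal Q}u$ clipped to $[0,H]$. By (2),

$$\|V_u-V^*\|\le\varepsilon+B\|u-\mathcal RV^*\|.$$

*Finding the compressed values.* If $\kappa=1-\gamma L$, take $u=u^*$. Otherwise, start from $u_0=0$ and let $u_{l+1}$ estimate $\mathcal R(MT_{\mathcal P})^kV_{u_l}$ within $\varepsilon$, using Lemma 10. Then

$$\|u_{l+1}-\mathcal RV^*\|\le2\varepsilon+(1-\kappa)\|u_l-\mathcal RV^*\|.$$

Let $u$ be the iterate after $\lceil\kappa^{-1}\log(H/\varepsilon)\rceil$ rounds, with total failure probability at most $\varepsilon/H$. In both cases $\|u-\mathcal RV^*\|\le3\varepsilon/\kappa$. Hence $\|V_u-V^*\|\le\Delta:=4B\varepsilon/\kappa$.

*Acting.* Divide time into blocks of $k$ steps, and put $W_i=(MT_{\mathcal P})^{k-i}V_u$. At step $i=0,\dots,k-1$ of a block, act greedily on a fresh estimate of $T_{\mathcal P}W_{i+1}$. Use accuracy $\varepsilon/(4k)$ and failure probability $\varepsilon/(2kH)$. The chosen action falls short of $W_i$ by at most $\varepsilon/k$ in expectation.

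Since $\|W_0-V^*\|$ and $\|W_k-V^*\|$ are at most $\Delta$, a block started at $x$ satisfies

$$\mathbb E\Big[\sum_{i<k}\gamma^ir(X_i,A_i)+\gamma^kV^*(X_k)\Big]\ge V^*(x)-2\Delta-\varepsilon.$$

Sum over blocks, use $1-\gamma^k\ge k/(2H)$, and add $\varepsilon$ for a failure of the first phase. The policy error is at most

$$(2\Delta+\varepsilon)\,2H/k+\varepsilon\le19F(k).$$

By Lemma 10, each decision takes at most $C^k(dH/\varepsilon)^C$ calls. ∎

*Proof of Theorem 8(ii).* We build a tree of combination locks that share a secret $w\in\{0,1\}^k$. The entry states of a lock's children serve as reference states, and their values encode the way through that lock.

Put $\eta=\gamma^{-(k+1)}-1$. Bernoulli's inequality gives

$$\frac{k+1}H\le\eta\le\frac43\cdot\frac{k+1}H\le\frac13.$$

*A lock.* A lock $\lambda$ has a height $v_\lambda\in(0,H/2]$ and a condition $\chi_\lambda(w)\in\{0,1\}$. Its states are an entry $x_\lambda$, a state $(\lambda,y)$ for each binary string $y$ of length less than $k$, and an absorbing prize. The prize pays $(1+\eta)v_\lambda/H$ per step. All other rewards in the lock are zero.

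Both actions at $x_\lambda$ lead to $(\lambda,\varnothing)$. Action $a\in\{0,1\}$ at $(\lambda,y)$ forms the string $z=ya$, whose length we denote by $j$. If $j<k$, it leads to $(\lambda,z)$. If $j=k$, it leads to the prize when $z=w$ and $\chi_\lambda(w)=1$, and to $x_\lambda$ otherwise. Writing $z\preceq w$ when $z$ is a prefix of $w$, we have

$$V^*(x_\lambda)=v_\lambda\chi_\lambda(w),\qquad(\mathcal PV^*)((\lambda,y),a)=\gamma^{k-j}v_\lambda\chi_\lambda(w)\big(1+\eta\,\mathbb 1\{z\preceq w\}\big).\tag{5}$$

*Heights.* Let $\theta=\eta$ if $B<1+2\eta$, and let $\theta=(1/\gamma-L)_+$ otherwise. In both cases $\theta\ge(1/\gamma-L)_+$. With $\varepsilon/0=\infty$, set

$$v_1=\min\{H/2,\;\varepsilon/\theta\},\qquad v_0=\min\{H/2,\;Bv_1/(2\eta)\}\ge v_1.$$

We claim that $\theta\le2\kappa(3k+3)$. In the first case $B<(1+\eta)^2$, so $1-\gamma^{3k+3}B\ge\eta/(1+\eta)\ge\eta/2$. In the second case the claim follows from $\gamma\ge1/2$. Since also $H/(3k+3)\le1/(2\eta)$, we obtain

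$$v_0\ge F(3k+3)/2.\tag{6}$$

*The tree.* Let $q$ be the least prime that is at least $\max\{2,k\eta v_0/\varepsilon\}$. For a binary string $z$, let $p_z(t)=\sum_lz_lt^{l-1}$, a polynomial over $\mathbb F_q$.

The main lock, labelled $0$, has height $v_0$ and condition identically $1$. Its children have height $v_1$. Any other lock has children exactly when $\eta v_\lambda>\varepsilon$, and their height is then $v_\lambda\eta/(B-1)$. This can occur only when $B\ge1+2\eta$, so these heights at least halve in each generation.

A lock with children has one child for each $(j,t,s)\in[k]\times\mathbb F_q\times\mathbb F_q$. That child has condition

$$\chi_\lambda(w)\,\mathbb 1\{p_{w_1\cdots w_j}(t)=s\}.$$

We add absorbing states $\top$ and $\bot$, with rewards $1$ and $0$. The reference states are $\top$, $\bot$ and the entries of all locks except the main one.

By Bertrand's postulate, $q\le H^2/\varepsilon$. There are $O(\log(H/\varepsilon))$ generations, so there are at most $\exp(C\log^2(H/\varepsilon))$ reference states. When $B=1$ there is one generation, and $k\eta v_0/\varepsilon\le k/(2\eta)\le H/2$. Then $q\le H$, and there are at most $2+kH^2\le H^3$ reference states.

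*The model.* Let $e_\top$, $e_\bot$ and $e_\lambda$ ($\lambda\ne0$) be the unit vectors of the reference states, and put $e_0=(v_0/H)e_\top$. Then $\langle e_\lambda,\mathcal RV^*\rangle=v_\lambda\chi_\lambda(w)$ for every lock.

Suppose that $\lambda$ has children of height $v'$. For $z$ of length $j$, let $\psi_{\lambda,z}$ be the average of the unit vectors of the $q$ children $(j,t,p_z(t))$, $t\in\mathbb F_q$. Distinct polynomials of degree less than $k$ agree at fewer than $k$ points. Therefore

$$\big|\langle\psi_{\lambda,z},\mathcal RV^*\rangle-v'\chi_\lambda(w)\,\mathbb 1\{z\preceq w\}\big|\le v'k/q.$$

The rows are listed below. Their errors follow from this inequality and (5).

| Pair | Row | Model error at most |
|---|---|---|
| $((\lambda,y),a)$, $\lambda$ has children | $\gamma^{k-j}\big(e_\lambda+\eta(v_\lambda/v')\psi_{\lambda,z}\big)$ | $\eta v_\lambda k/q$ |
| $((\lambda,y),a)$, $\lambda$ has no children | $\gamma^{k-j}e_\lambda$ | $\eta v_\lambda$ |
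| at $x_\lambda$, $\lambda\ne0$ | $\min\{L,1/\gamma\}\,e_\lambda$ | $v_\lambda(1/\gamma-L)_+$ |
| at $x_0$ | $e_0/\gamma$ | $0$ |
| at an absorbing state with reward $r$ | $r\,e_\top$ | $0$ |

Each error is at most $\varepsilon$, by the choices of $q$, of the childless locks and of $v_1$, respectively.

Rows of the first kind have norm at most $1/2+B/2\le B$ in the main lock, and at most $1+(B-1)=B$ elsewhere. Rows of the third kind have norm at most $L$, and all remaining rows have norm at most $1$. So Assumption 1 holds, and the model does not depend on $w$. When $B=1$, adding the missing mass to the coordinate $\bot$ makes every row stochastic without changing any prediction.

*The loss.* Start at $x_0$, where $V^*=v_0$. Apply Lemma 4 with $Z_w=\{((\lambda,y),a):ya=w\}$. Outside $D_t$, the reward at step $t$ is zero. The planner's value, averaged over $w$, is therefore at most

$$\frac{(1+\eta)v_0}H\cdot\frac{H^2(N+1)}{2^k}\le\frac49v_0.$$

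Its policy error is at least $v_0/2$ for some $w$, and (6) completes the proof. ∎

When $B=1$, the same examples are hard for soft aggregation of states. Assign to each $(\lambda,y)$ the row of a pair leading to it, and to each prize its own row. Assign to $x_0$ the vector $e_0$, padded with mass on $\bot$, and to each reference state its unit vector. This defines a stochastic matrix $\Phi$ with $\mathcal R\Phi=I$ and $\|V^*-\Phi\mathcal RV^*\|\le\varepsilon$.

## 6 Discussion and summary

Any rule that uses simulation to choose a new right factor, and then derives a policy, is a planner in our sense. Proposition 7 and Corollary 9 therefore show that no such rule removes the extra factor of $H$ at polynomial cost. Measuring the loss under the policy's own long-run distribution, as Van Roy does, would not help. A policy that misses the prize stays in the main lock, where it earns nothing and every state has optimal value at least $3v_0/4$.

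Several ingredients come from earlier work. The claim states adapt the constructions of Weisz et al. (2021) and Wang et al. (2021), in which each action names a hypothesis. Combining a binary tree with nearly orthogonal features is due to Du et al. (2020), and the polynomial set systems are those of Nisan and Wigderson (1994). The passage from global to local entropy follows Yang and Barron (1999). The planner of Theorem 8 combines multi-step lookahead (Efroni et al., 2018), periodic policies (Scherrer and Lesner, 2012) and multilevel estimation of the kind studied by Beck et al. (2025). To our knowledge, the new steps are the realization of arbitrary isolated solutions as optimal values at the reference states, the recursive locks, and the resulting minimax characterizations.

Some gaps remain. Theorem 2 loses logarithmic factors in the exponent, requires $B\ge80(1+L)$, and uses a number of actions proportional to $HN$. We do not have a two-action version of it for arbitrary compressed models. Theorem 8 uses quasi-polynomially many reference states when $B>1$, and we do not know whether polynomially many suffice. We have counted simulator calls only. Without contraction, finding the solutions of the compressed equation may itself be computationally hard.

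In summary, the worst-case value of a factored linear model is determined by how tightly its compressed equation constrains the optimal values. For contractive models the plug-in policy already achieves the minimax error, up to the logarithmic gains that lookahead provides.

## Appendix A: General results

We use the following bound of Alon et al. (1997), in the form given by Anthony and Bartlett (1999, Theorem 12.8). Let $W\subseteq[0,b]^d$, and let $m\ge1$ be the largest number of coordinates that $W$ shatters with margin $\alpha/4$. Then the number of supremum-norm balls of radius $\alpha$ needed to cover $W$ is at most

$$2\,(4db^2/\alpha^2)^{m\log_2(4ebd/(m\alpha))}.\tag{7}$$

*Proof of Lemma 3.* (a) Draw independent uniform vectors $\sigma^1,\dots,\sigma^A\in\{\pm1\}^m$. Let $u^a$ be a point that realizes $\sigma^a$, chosen by a fixed rule. Put

$$\psi_a=\frac1m\sum_l\sigma^a_le_{i_l},\qquad o_a=\frac1m\sum_l\sigma^a_ls_l.$$

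Shattering gives $\langle\psi_a,u^a\rangle-o_a\ge\tau/4$.

Each level lies within the range of its coordinate, so $|u^v_{i_l}-s_l|\le4\tau$. For $v\ne a$, the vector $\sigma^a$ is independent of $u^v$. Hoeffding's inequality gives

$$\Pr\big(|\langle\psi_a,u^v\rangle-o_a|>\tau/64\big)\le2e^{-m/2^{17}}.$$

For $A=\lceil e^{m/2^{18}}/2\rceil$ we have $2A(A-1)<e^{m/2^{17}}$. So for some draw, none of these deviations occurs. Since $1/4-1/64\ge1/5$, that draw satisfies (3).

(b) We have $n(2^J\tau)=1$. Hence some $\tau'\in\{\tau,2\tau,\dots,2^{J-1}\tau\}$ satisfies $n(\tau')/n(2\tau')\ge n(\tau)^{1/J}$. In an optimal cover of radius $2\tau'$, some ball then meets $U$ in a set $W$ that needs at least $n(\tau)^{1/J}>1$ balls of radius $\tau'$.

This set has diameter at most $4\tau'$. It shatters at least one coordinate with margin $\tau'/4$, since otherwise one ball would cover it. Translate $W$ and apply (7) with $b=4\tau'$ and $\alpha=\tau'$. This gives $J^{-1}\log n(\tau)\le Cm\log^2(2d)$. ∎

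## Appendix B: MDP-specific results

*Proof of Lemma 4.* Fix the planner's random seed and run it with $\mathcal P_0$. By the end of step $t$, it has simulated or played at most $(N+1)(t+1)$ pairs. These pairs meet at most that many of the disjoint sets $Z_w$. For every other $w$, the run in problem $w$ is identical through step $t$. Thus $\Pr(D_t)\le(N+1)(t+1)/|\mathcal W|$. The claim follows from $\sum_t\gamma^t(t+1)=H^2$. ∎

*Proof of Lemma 10.* Let $V_j=(MT_{\mathcal P})^jV$, which takes values in $[0,H]$. We define random estimates $Y_{j,n}(x)$ of $V_j(x)$. Set $Y_{j,-1}=0$ for all $j$, $Y_{0,n}=V$ for $n\ge0$, and $Y_{j,0}=0$ for $j\ge1$. For $j,n\ge1$, let

$$\hat q(a)=r(x,a)+\gamma\sum_{l=0}^{n-1}\frac1{16^{n-l}}\sum_{s=1}^{16^{n-l}}\big(Y_{j-1,l}(X_{a,l,s})-Y_{j-1,l-1}(X_{a,l,s})\big).$$

The states $X_{a,l,s}$ are independent samples from $\mathcal P(\cdot\mid x,a)$, and each recursive evaluation uses fresh randomness. Let $Y_{j,n}(x)$ be $\max_a\hat q(a)$ clipped to $[0,H]$.

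We show by induction on $j$ that the root mean square error of $Y_{j,n}(x)$ is at most $H8^j2^{-n}$, for every $x$ and every $n\ge-1$. This is clear when $j=0$ or $n\le0$.

Otherwise put $E=H8^{j-1}$. The expectation of the sum over $l$ telescopes. As an estimate of $(T_{\mathcal P}V_{j-1})(x,a)$, the quantity $\hat q(a)$ therefore has bias at most $2E2^{-n}$. Its standard deviation is at most

$$\sum_{l<n}4^{-(n-l)}\cdot3E2^{-l}\le3E2^{-n}.$$

So $\hat q(a)$ has root mean square error at most $5E2^{-n}$. Maximizing over two actions multiplies this bound by at most $\sqrt2$, and clipping does not increase the error. Since $5\sqrt2<8$, the induction is complete.

The number of calls at level $n$, for any $j$, is at most $c_n$, where $c_{-1}=c_0=0$ and

$$c_n=2\sum_{l<n}16^{n-l}(1+c_l+c_{l-1}).$$

By induction, $c_n\le6\cdot128^n\sum_{i\ge1}8^{-i}\le128^n$.

Take $n=3j+\lceil\log_2(2H/\delta)\rceil$. Then $\hat q(a)$ has root mean square error at most $\delta/2$, at a cost of at most $2^{21j}(4H/\delta)^7$ calls. By Markov's inequality it is within $\delta$ of its target with probability at least $3/4$. Taking the median of $C\log(2/\zeta)$ independent repetitions for each action proves the lemma. ∎
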